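# Bounded curvature and an accelerated homotopy approach to quasiconvex minimization without function values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a continuous, explicitly quasiconvex function on a known compact convex set $D$ of radius $R$, using only the unit normals of its sublevel sets. We assume that, within distance $\Delta$ of $D$, these sets have inner tangent balls of radius $\rho$. Let $\varepsilon\le\Delta\le\rho\le R$ and $N=R^2/(\rho\Delta)+R/\sqrt{\rho\varepsilon}$. A recursive homotopy method finds a point within $\varepsilon$ of $D$ which is at least as good as every feasible point. In any dimension it evaluates at most $N^{1+o(1)}$ normals, all within distance $\Delta$ of $D$. In high dimension every deterministic method confined to this neighborhood needs $\Omega(N)$ evaluations.

**Key Words.** Quasiconvexity, quasisubdifferential, homotopy, acceleration, oracle complexity.

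## 1 Introduction

In a quasiconvex program the objective often represents a preference. Its sublevel sets then have a meaning, while its values have none. Thach and Kojima (Ref.[16]) developed a first-order theory suited to this situation. In place of the gradient, which can vanish far from any minimum, they used the quasisubdifferential, a normalized normal of the sublevel set. They reduced the program to a variational inequality for these normals, and showed that the minimizers on a growing family of strictly convex sets form a path to the optimal set. They gave no bound on the work needed to follow it. This leaves the question whether normals can solve a quasiconvex program as fast as gradients solve a convex one.

For smooth convex programs the optimal dimension-free complexity has order $\varepsilon^{-1/2}$ (Refs.[10,11]), and nearly optimal methods exist even when values can only be compared (Ref.[14]). For quasiconvex programs the normalized subgradient method needs $O(\varepsilon^{-2})$ normals (Refs.[6,12]). The order improves to $\varepsilon^{-1}$ for the objective gap of smooth unconstrained problems (Ref.[5]). Scheinberg and Xiong (Ref.[15]) measured the smoothness of a preference by the radius of a tangent ball. Without a uniform lower bound on that radius, they obtained the order $\varepsilon^{-2}$ for a geometric optimality gap. Acceleration is known for smooth quasar-convex programs (Ref.[9]), but it uses values and gradients, and it depends on a constant which relates the two. Nor can acceleration come from the general theory of variational inequalities, where the order $\varepsilon^{-1}$ is optimal even for monotone linear operators (Ref.[13]).

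We show that $\varepsilon^{-1/2-o(1)}$ normals suffice for a continuous, explicitly quasiconvex function whose level sets have bounded curvature near a compact convex feasible set. The method uses no function values, no comparisons, and no known point common to the sublevel sets. Its output lies within $\varepsilon$ of the feasible set and satisfies the inequality of Ref.[16]. We also determine how far a method must step outside the feasible set. If evaluations are allowed up to distance $\Delta\ge\varepsilon$, then for fixed radius and curvature the deterministic dimension-free complexity is $\Delta^{-1}+\varepsilon^{-1/2}$, up to a subpolynomial factor. In particular, a deterministic method that stays feasible cannot improve on $\varepsilon^{-1}$ in high dimension.

The difficulty is that normals do not allow us to stay on a level set or to bisect over levels. We construct an accelerated corrector which reaches the homotopy path, but at a parameter that we cannot control. The parameter is then controlled by a predictor, which solves the same problem recursively on more strongly curved sets.

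Section 2 states the results. Section 3 treats small strictly convex sets, Section 4 constructs the recursive homotopy, and Section 5 proves the lower bound. Section 6 contains final remarks.

## 2 A curvature condition and the complexity bounds

Throughout, $f:\mathbb R^n\to\mathbb R$ is continuous and **explicitly quasiconvex**. That is, $f$ is quasiconvex, and $f(y)<f(x)$ implies $f(x+s(y-x))<f(x)$ for $0<s\le1$. We consider the program
$$\min\{f(x):x\in D\},\tag{1}$$
where $D$ is compact and convex. Write $B(x,r)$ for the closed Euclidean ball. A point $\bar x\in D$ with $D\subseteq B(\bar x,R)$ is given. Set
$$d(x)=\operatorname{dist}(x,D),\qquad S(x)=\{y:f(y)\le f(x)\}.$$
We call $x$ **minimal** if it minimizes $f$ on all of $\mathbb R^n$. If $x$ is not minimal, explicit quasiconvexity gives
$$S(x)=\operatorname{cl}\{y:f(y)<f(x)\}.\tag{2}$$
The set under the closure is open and convex, so $x$ is a boundary point of $S(x)$.

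**Definition 2.1.** The function $f$ is $(\rho,\Delta)$-**regular** if for every nonminimal $x$ with $d(x)\le\Delta$ there is a unit vector $\nu(x)$ such that
$$B(x-\rho\nu(x),\rho)\subseteq S(x).$$
At minimal points we set $\nu(x)=0$.

This is a lower bound on the regularity radius of Ref.[15]. A hyperplane supporting $S(x)$ at $x$ must be tangent to the ball. Hence $\nu(x)$ is unique, and
$$\langle\nu(x),y-x\rangle\le0\quad\forall y\in S(x),\tag{3}$$
with strict inequality when $f(y)<f(x)$. If $f(0)<f(x)$, the only quasisubdifferential of $f$ at $x$ in the sense of Ref.[16] is $\nu(x)/\langle\nu(x),x\rangle$. We make no assumption about $f(0)$.

**Example 2.1.** Suppose that $\nabla f$ is $L$-Lipschitz and $\|\nabla f(x)\|\ge\rho L$ whenever $d(x)\le\Delta$. Then $f$ is $(\rho,\Delta)$-regular, because $f(x+p)\le f(x)+\langle\nabla f(x),p\rangle+L\|p\|^2/2$. Composition with a continuous strictly increasing function does not change $\nu$, although it can destroy differentiability or create critical points.

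**Example 2.2.** Let $f_0$ be any continuous explicitly quasiconvex function. Then $f(x)=\min\{f_0(y):y\in B(x,\rho)\}$ is continuous, explicitly quasiconvex and $(\rho,\Delta)$-regular for every $\Delta$. Its sublevel sets are those of $f_0$ enlarged by $\rho$. Regularity thus allows two level sets to be far apart at one place and arbitrarily close at another.

**Definition 2.2.** A point $x$ is an $\varepsilon$-**solution** of (1) if
$$d(x)\le\varepsilon,\qquad\langle\nu(x),y-x\rangle\ge0\quad\forall y\in D.\tag{4}$$

By (3), an $\varepsilon$-solution satisfies $f(x)\le\min_Df$. If $f$ is $G$-Lipschitz near $D$, the projection of $x$ on $D$ therefore has objective error at most $G\varepsilon$.

A method knows $D,\bar x,R,\rho,\Delta,\varepsilon$ and learns about $f$ only by evaluating $\nu$. We count these evaluations. Convex computations that do not involve $f$ are regarded as exact and are not counted. We suppose that
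$$0<\varepsilon\le\Delta\le\rho\le R,$$
and we set
$$N=\frac{R^2}{\rho\Delta}+\frac{R}{\sqrt{\rho\varepsilon}},\qquad\ell=\ln\frac{16R^2}{\rho\varepsilon}.$$

**Theorem 2.1.** *There are an absolute constant $C$ and a deterministic method which, for every $(\rho,\Delta)$-regular $f$, finds an $\varepsilon$-solution with at most*
$$N\exp\big(C\sqrt{\ell\ln\ell}\,\big)$$
*evaluations of $\nu$, all at points with $d(x)\le\Delta$. The same holds if each nonzero $\nu(x)$ is reported as a unit vector with error at most $e^{-C\ell}$.*

**Theorem 2.2.** *There is an absolute constant $c>0$ with the following property. Let $n$ be sufficiently large in terms of $N$, let $D$ be a half of the ball $B(0,R)$, and let $\bar x=0$. Suppose that a deterministic method evaluates only at points with $d(x)\le\Delta$, and that for every $(\rho,\Delta)$-regular $f$ it returns $x$ with $d(x)\le\varepsilon$ and $f(x)\le\min_Df$. Then it needs at least $cN-2$ evaluations in the worst case, even if each evaluation also reveals $f(x)$.*

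Since $\ell\le\ln(16N^2)$, the complexity is $N^{1+o(1)}$. For fixed $R$ and $\rho$, a neighborhood of width about $\sqrt\varepsilon$ is thus what full acceleration requires.

Theorem 2.1 asks only for polynomial precision in the normals. At a regular point a normal can be estimated to accuracy $\zeta$ with $O(n\ln(n/\zeta))$ comparisons of values (Ref.[15]). So if no minimal point lies within distance $\Delta$ of $D$, an $\varepsilon$-solution can also be found with $n\ln(2n)\,N^{1+o(1)}$ comparisons.

## 3 Minimization on small strictly convex sets

In this section and the next we rescale so that $\rho=1$, and we put $W_0=\Delta/4\le1/4$. All implied constants are absolute. Denote by $\mathcal H(\mu)$ the class of functions
$$h(x)=d(x)+\frac\mu2\|x-c\|^2+r,\qquad c\in\mathbb R^n,\ r\ge0.$$
They are $\mu$-strongly convex and satisfy $h\ge d\ge0$. For $H\ge\min h$ set
$$F(h,H)=\min\{f(x):h(x)\le H\}.$$
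The sets $\{h\le H\}$ have the form of the strictly convex sets of Ref.[16], taken for a neighborhood of $D$ and a movable center. As $H$ varies, the minimizers of $f$ on them form the homotopy path of $h$.

**Lemma 3.1.** *Let $h\in\mathcal H(\mu)$ and $\eta>0$.*

*(i) For all $x,y$ one has $\frac\mu4\|x-y\|^2\le h(x)+h(y)$.*

*(ii) If $x$ is not minimal and $f(x)\le F(h,H)$, then $h\ge H$ on $S(x)$.*

*(iii) If $h(x)\le H+\eta$ and $h\ge H$ on the segment $[x,w]$, then*
$$h(w)\ge H-\frac\eta s+(1-s)\frac\mu2\|w-x\|^2\quad\forall s\in(0,1).$$

**Proof.** Strong convexity means
$$h(x+s(w-x))\le(1-s)h(x)+sh(w)-\frac\mu2s(1-s)\|w-x\|^2.$$
Taking $s=1/2$ and using $h\ge0$ gives (i). Bounding the left side below by $H$ gives (iii). In (ii), $f(y)<f(x)$ forces $h(y)>H$, and (2) completes the proof. □

The next lemma provides the basic operation. It uses the conditional gradient iteration, whose linear convergence on strongly convex sets goes back, for convex objectives, to Ref.[7].

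**Lemma 3.2.** *Let $h\in\mathcal H(8)$, $H\ge\min h$, $\eta>0$ and $H+\eta\le W_0$. There is a procedure $\mathrm{Local}(h,H,\eta)$ which returns a point $p$ with*
$$h(p)\le H+\eta,\qquad f(p)\le F(h,H).$$
*It makes $O(\ln(1/\eta))$ evaluations, all in $Q=\{h\le H\}$, and it tolerates errors $\zeta\le10^{-6}\eta^2$ in the nonzero normals.*

**Proof.** If $H=\min h$, return the only point of $Q$. Suppose that $H>\min h$.

The set $Q$ lies within distance $1/4$ of the minimizer of $h$, so its diameter is at most $1/2$. The gradient of the quadratic part of $h$ has norm at most $1$ at that minimizer, hence at most $3$ on $Q$. The subgradients of $h$ on $Q$ therefore have norm at most $4$.

For a unit vector $u$, let $m(u)$ minimize $\langle u,\cdot\rangle$ on $Q$. By Slater's condition, $h(m(u))=H$ and $-tu\in\partial h(m(u))$ for some $t\in(0,4]$. Strong convexity gives
$$\langle u,y-m(u)\rangle\ge\|y-m(u)\|^2\quad\forall y\in Q.\tag{5}$$
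Next let $x,y\in Q$ be nonminimal with $f(y)\le f(x)$. The point $y-\nu(y)+\nu(x)$ belongs to $S(y)\subseteq S(x)$, so (3) yields
$$\|\nu(x)-\nu(y)\|^2\le2\langle\nu(x),x-y\rangle.\tag{6}$$

Set $\tau=\eta/8$ and $\gamma_0=\tau^2/36$, so that $\zeta\le\gamma_0/100$. Start at the minimizer of $h$. At the current point $x$, evaluate the normal, and return $x$ if it is minimal. Otherwise let $u$ be the reported normal, and put
$$x'=m(u),\qquad\gamma=\langle u,x-x'\rangle.$$
Then $\|x-x'\|^2\le\gamma\le1/2$. If $\gamma\le\gamma_0$, return $p=x-\tau u$. If not, continue from $x'$.

Suppose that $\gamma>\gamma_0$. Then $\langle\nu(x),x-x'\rangle$ differs from $\gamma$ by at most $\gamma/200$, so it is at least $\|x-x'\|^2/2$. This means that $x'\in B(x-\nu(x),1)$, and hence $f(x')\le f(x)$. If $x'$ is not minimal, let $u',x'',\gamma'$ be the quantities of the next iteration. By (6),
$$\|u'-u\|\le\sqrt{2.01\gamma}+2\zeta\le\tfrac32\sqrt\gamma.$$
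By (5),
$$\gamma'\le\langle u'-u,x'-x''\rangle-\|x'-x''\|^2\le\tfrac14\|u'-u\|^2\le\tfrac9{16}\gamma.$$
This proves the bound on the number of evaluations.

It remains to examine $p=x-\tau u$ when $\gamma\le\gamma_0$. First, $h(p)\le H+4\tau+4\tau^2\le H+\eta$. Let $y\in Q$ be nonminimal with $f(y)\le f(x)$. From (3) and (5) we have $\|y-x'\|^2\le\gamma+\zeta/2\le2\gamma_0$, so $\|x-y\|\le3\sqrt{\gamma_0}$. Also $\langle\nu(x),x-y\rangle\le\gamma+\zeta/2\le2\gamma_0$, so (6) gives $\|u-\nu(y)\|\le3\sqrt{\gamma_0}$. Therefore
$$\|p-(y-\nu(y))\|\le\|x-y\|+\tau\|u-\nu(y)\|+1-\tau\le1,$$
and $f(p)\le f(y)$. By continuity on the segment from $x$ to a minimizer of $f$ on $Q$, the infimum of $f(y)$ over such $y$ is $F(h,H)$. □

Repeating this operation gives an unaccelerated method, analogous to the ball-proximal method of Ref.[3]. It will supply our starting point.

**Lemma 3.3.** *Let $0<\omega\le W_0/2$. With $O(R^2/\omega)$ calls of $\mathrm{Local}$, each with tolerance $\eta=\omega^2/(2304R^2)$, one can find a point $a$ such that $d(a)\le2\omega$ and*
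$$f(a)\le f(y)\quad\forall y:\ d(y)\le\omega/2.$$

**Proof.** Let $T=\lceil145R^2/\omega\rceil$ and $a_0=\bar x$. Define
$$g_t=d+4\|\cdot-a_t\|^2,\qquad H_t=\omega+t\eta,\qquad a_{t+1}=\mathrm{Local}(g_t,H_t,\eta).$$
By induction, $g_t(a_t)=d(a_t)\le H_t\le2\omega$ for $t\le T$. So the calls with $t<T$ are admissible, and $f(a_{t+1})\le f(a_t)$. Take $a=a_T$.

Suppose that $d(y)\le\omega/2$ and $f(y)<f(a)$. Apply Lemma 3.1(ii) and (iii) with $s=\omega/(288R^2)$. Since $\|y-a_t\|\le3R$ for all $t$, we obtain
$$\frac\omega2+4\|y-a_t\|^2\ge g_t(y)\ge\omega-\frac\omega8+4\|y-a_{t+1}\|^2-\frac\omega8.$$
Summation gives $T\omega/4\le36R^2$, which is false. □

## 4 A recursive homotopy

We now reach a prescribed parameter on the homotopy path when the sets $\{h\le H\}$ are only weakly curved. Fix a real number $k\ge2$, and put $W_j=12^{-j}W_0$.

**Theorem 4.1.** *Let $j\ge0$ be an integer, $h\in\mathcal H(8k^{-j})$, $H\ge\min h$ and $\eta>0$. Let $a$ be a point with*
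$$\max\{h(a),H\}+\eta\le W_j.\tag{7}$$
*There is a procedure $\mathrm{Path}_j(h,H,a,\eta)$ which returns $x$ with*
$$h(x)\le H+\eta,\qquad f(x)\le\max\{f(a),F(h,H)\}.\tag{8}$$
*It makes at most $k^{(j+1)/2}(A\lambda)^{2j+5}$ evaluations, where $\lambda=\ln(k^j/\eta)$ and $A$ is an absolute constant. All evaluations are within distance $W_0$ of $D$, and every tolerance passed to $\mathrm{Local}$ is at least $e^{-A\lambda}$.*

The proof requires two lemmas, both concerned with the following **step**. Its data are a function $h\in\mathcal H(\mu)$, a ratio $\kappa\ge2$, a mesh $\eta>0$, and two points $b,v$. Put
$$\theta=\frac1{\sqrt{2\kappa-1}},\qquad c=\frac{b+\theta v}{1+\theta},\qquad g=h+\frac{(\kappa-1)\mu}2\|\cdot-c\|^2\in\mathcal H(\kappa\mu).$$
Let $H_i=\min g+i\eta$, and let $M$ be the least positive integer with $H_M\ge g(b)$. Directly from the definitions,
$$H_M\le g(b)+\eta,\qquad g(b)\le h(b)+\frac\mu4\|v-b\|^2.\tag{9}$$

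Let $p_0$ minimize $g$, and label the index $0$ *low*. For $1\le i\le M$, a subroutine supplies on request a point $p_i$ with $g(p_i)\le H_i+\eta$, together with a label *low* or *high*. The index $M$ will be high. Bisection then finds a low index $i$ such that $i+1$ is high, using at most $2+\log_2M$ requests. The labels need not be monotone in $i$.

Note that
$$F(g,H_{i+1})\le f(p_i),\qquad F(g,H_M)\le f(b).\tag{10}$$
Define
$$C_i=\{w:\ g\ge H_i\text{ on }[p_i,w]\}.$$
Then $C_0=\mathbb R^n$, and Lemma 3.1(ii) shows that
$$p_i\text{ not minimal and }f(p_i)\le F(g,H_i)\ \Rightarrow\ S(p_i)\subseteq C_i.\tag{11}$$

The first lemma adapts the estimate for the inexact accelerated proximal point method (Refs.[4,8]). Here the lower bound comes from $p_i$, while the new iterate comes from $p_{i+1}$, which may lie on a different level of $f$.

**Lemma 4.1.** *Suppose that $b$ and $x=p_{i+1}$ belong to $C_i$. Put $v'=b+(x-b)/\theta$ and $E=40\kappa\eta$. Then*
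$$h(x)+\frac\mu4\|v'-x\|^2\le h(b)+\frac\mu4\|v-b\|^2+E,\tag{12}$$
*and for every $w\in C_i$,*
$$h(x)-h(w)+\frac\mu4\|v'-w\|^2\le(1-\theta)\Big[h(b)-h(w)+\frac\mu4\|v-w\|^2\Big]+E.\tag{13}$$

**Proof.** We have $g(x)\le H_i+2\eta$. Lemma 3.1(iii), applied to $g$ on $[p_i,x]$ with $s=1/2$, gives $\kappa\mu\|x-p_i\|^2\le16\eta$. For $w\in C_i$, apply it on $[p_i,w]$ with $s=1/(4\kappa)$, and use
$$\|w-p_i\|^2\ge(1-s)\|w-x\|^2-s^{-1}\|x-p_i\|^2.$$
The result is
$$g(w)\ge g(x)-2\eta-\frac{9\eta}s+(1-2s)\frac{\kappa\mu}2\|w-x\|^2.$$
Write $L=(\kappa-\frac12)\mu$ and $\Lambda=(\kappa-1)\mu$. Since $g(x)\ge h(x)$, it follows that
$$h(w)+E\ge h(x)+\frac L2\|w-x\|^2-\frac\Lambda2\|w-c\|^2\quad\forall w\in C_i.\tag{14}$$
We shall use the identities $L\theta^2=L-\Lambda=\mu/2$ and $\Lambda\theta^2=(1-\theta^2)\mu/2$.

For $w=b$, (14) reads $h(x)+\frac L2\|x-b\|^2\le g(b)+E$. Since $\frac\mu4\|v'-x\|^2=\frac L2(1-\theta)^2\|x-b\|^2$, this and (9) give (12).

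Now add (14) for $b$ and for $w$ with weights $1-\theta$ and $\theta$. With $z=(1-\theta)b+\theta w$ we get
$$(1-\theta)h(b)+\theta h(w)+E\ge h(x)+\frac L2\|z-x\|^2-\frac\Lambda2\|z-c\|^2+\frac\mu4\theta(1-\theta)\|w-b\|^2.$$
Here
$$z-x=\theta(w-v'),\qquad z-c=\theta\,\frac{(w-v)+\theta(w-b)}{1+\theta}.$$
Thus $\frac L2\|z-x\|^2=\frac\mu4\|w-v'\|^2$. By convexity of the squared norm,
$$\frac\Lambda2\|z-c\|^2\le\frac\mu4(1-\theta)\big(\|w-v\|^2+\theta\|w-b\|^2\big).$$
Substitution gives (13). □

The second lemma is the corrector. It moves a point approximately onto the homotopy path, without increasing $f$ and almost without increasing $h$.

**Lemma 4.2.** *Let $h\in\mathcal H(8/\kappa)$ with $\kappa\ge2$, and let $h(a)+\sigma\le W_0$ with $\sigma>0$. There is a procedure $\mathrm{Correct}(h,a,\sigma)$ which returns $q$ with*
$$f(q)\le f(a),\qquad h(q)\le h(a)+\sigma,\qquad h\ge h(q)-\sigma\ \text{ on }S(q).\tag{15}$$
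*It makes $O(\sqrt\kappa\ln^3(\kappa/\sigma))$ evaluations, all within distance $W_0$ of $D$.*

**Proof.** Put $\mu=8/\kappa$, $T=\lceil\theta^{-1}\ln(1/\sigma)\rceil$ and $\eta=\sigma/(80\kappa T)$, so that $TE=\sigma/2$. Starting from $b=v=a$, make $T$ steps with ratio $\kappa$, mesh $\eta$ and
$$p_i=\mathrm{Local}(g,H_i,\eta).$$
Label $i\ge1$ low if $i<M$, $\nu(p_i)\ne0$ and $b\in C_i$. Otherwise label it high. The test $b\in C_i$ does not involve $f$. When the bisection has found its pair $i,i+1$, replace $(b,v)$ by $(p_{i+1},v')$. Return the last $b$ as $q$.

Every high index $i$ satisfies $f(p_i)\le f(b)$. For $i=M$ this follows from (10), and for minimal $p_i$ it is trivial. In the remaining case $b\notin C_i$, so $b\notin S(p_i)$ by (11). Hence $f(b)$ never increases.

Consider the pair found in a step. If $i\ge1$, then (10) and (11) give
$$S(p_{i+1})\subseteq S(p_i)\subseteq C_i,$$
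and $b\in C_i$ by the labeling rule. If $i=0$, then $C_i=\mathbb R^n$. In both cases Lemma 4.1 applies.

By (12), the quantity $h(b)+\frac\mu4\|v-b\|^2$ never exceeds $h(a)+\sigma/2$. This proves the second assertion of (15). Together with (9), it also shows inductively that $H_M+\eta\le h(a)+\sigma\le W_0$ in every step. So all calls and evaluations are admissible.

Finally let $w\in S(q)$. Since $f(b)$ never increases, $w$ belongs to the set $C_i$ selected in every step. By Lemma 3.1(i), the bracket in (13) is initially at most $2h(a)\le1/2$. Therefore
$$h(q)-h(w)\le\tfrac12(1-\theta)^T+TE\le\sigma.$$
Each step makes $O(\ln(1/\eta))$ requests, and each request costs $O(\ln(1/\eta))$ evaluations. □

**The proof of Theorem 4.1.**

For $j=0$ use $\mathrm{Local}$. Let $j\ge1$, and set
$$\mu=8k^{-j},\qquad\theta=(2k-1)^{-1/2},\qquad\sigma=\theta\eta/8,\qquad\eta'=\sigma/(40k).$$

*The procedure.* Compute $b=\mathrm{Correct}(h,a,\sigma)$. If $h(b)\le H+\eta$, return $b$, which satisfies (8). Otherwise put $v=b$ and repeat steps with ratio $k$ and mesh $\eta'$. For a requested index $i\ge1$ compute
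$$p_i=\mathrm{Path}_{j-1}(g,H_i,b,\eta'),\qquad q_i=\mathrm{Correct}(h,p_i,\sigma).$$
There are three cases:

- If $h(q_i)\le H+\eta/2$, label $i$ low.
- If $h(q_i)>H+\eta$, label $i$ high.
- Otherwise stop and return $q_i$.

When the bisection has found its pair $i,i+1$, replace $(b,v)$ by $(q_{i+1},v')$, where $v'=b+(p_{i+1}-b)/\theta$.

In the third case (15) gives $h>H$ on $S(q_i)$. Hence $f(q_i)\le F(h,H)$, and (8) holds. We must show that this case occurs after few steps and that all calls are admissible. We argue by induction on the number of completed steps.

*Low indices.* The current $b$ is always an output of $\mathrm{Correct}$ with $h(b)>H+\eta$. By (15), $h>H+\eta/2$ on $S(b)$. If $i\ge1$ is low, then $q_i\notin S(b)$, so
$$f(b)<f(q_i)\le f(p_i).\tag{16}$$
Thus $p_i$ is not minimal, and (8) for the recursive call gives $f(p_i)\le F(g,H_i)$. In view of (10) and (16), the index $M$ cannot be low. By (11), $S(p_i)\subseteq C_i$.

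For the pair found by bisection, with $i\ge1$, (8) and (10) give
$$f(p_{i+1})\le\max\{f(b),F(g,H_{i+1})\}\le f(p_i).$$
So $C_i$ contains $b$, $p_{i+1}$ and $S(q_i)$. For $i=0$ it contains every point. Lemma 4.1 therefore applies in each completed step, with $E=\sigma$.

*Termination.* Suppose that $t\ge0$ steps have been completed. Among the minimizer of $h$ and the points $q_i$ of all low indices $i\ge1$ met so far, let $w$ have the least value of $f$. This point is used only in the analysis. It satisfies $h(w)\le H+\eta/2$, and it belongs to the set $C_i$ selected in each of the $t$ steps.

Consider
$$\Psi=h(b)-h(w)+\frac\mu4\|v-w\|^2.$$
Initially $\Psi\le2h(b)\le2W_j$ by Lemma 3.1(i). By (13) and $h(q_{i+1})\le h(p_{i+1})+\sigma$, each step replaces $\Psi$ by at most $(1-\theta)\Psi+2\sigma$. Since $2\sigma/\theta=\eta/4$, after $t$ steps we have
$$h(b)+\frac\mu4\|v-w\|^2\le H+\frac34\eta+2W_j(1-\theta)^t.\tag{17}$$
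As $h(b)>H+\eta$ and $8W_j\le1$, this forces $t<\theta^{-1}\ln(1/\eta)$.

*Admissibility.* The right side of (17) is at most $3W_j$. In the next step, (9) and Lemma 3.1(i) give
$$g(b)\le h(b)+\frac\mu2\|v-w\|^2+\frac\mu2\|w-b\|^2\le3h(b)+\frac\mu2\|v-w\|^2+2h(w)\le11W_j.$$
Hence both $\max\{g(b),H_i\}+\eta'$ and $h(p_i)+\sigma$ are at most
$$11W_j+2\eta'+\sigma\le W_{j-1}.$$
These are the conditions needed to call $\mathrm{Path}_{j-1}$ and $\mathrm{Correct}$.

*The number of evaluations.* Each level of recursion divides the tolerance by at most $460k^{3/2}$, and $j\le\lambda/\ln2$. So all tolerances, including those inside $\mathrm{Correct}$, are at least $e^{-O(\lambda)}$. Let $T_m$ be the largest cost of a call of $\mathrm{Path}_m$ during the run. Such a call makes $O(\sqrt k\lambda)$ steps of $O(\lambda)$ requests each. For an absolute constant $A_0\ge1$ we therefore have
$$T_0\le A_0\lambda,\qquad T_m\le A_0\sqrt k\,\lambda^2\big(T_{m-1}+k^{m/2}\lambda^3\big).$$
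Induction gives $T_m\le(2A_0\lambda^2)^{m+1}k^{(m+1)/2}\lambda^3$, which implies the stated bound. □

**The proof of Theorem 2.1.**

Recall that $\rho=1\le R$. Put $K=R^2/\varepsilon$ and
$$j=\big\lceil\sqrt{\ell/\ln\ell}\,\big\rceil,\qquad k=12(256K)^{1/j},\qquad\omega=W_j/4,\qquad\beta=12^{-j}\varepsilon/64.$$
Then $\beta\le\omega/4$. Take
$$h(x)=d(x)+\frac\beta{R^2}\|x-\bar x\|^2,\qquad H=2\beta,\qquad\eta=\frac{\beta^2}{36R^2}.$$
The choice of $k$ gives $h\in\mathcal H(8k^{-j})$.

Let $a$ be the point of Lemma 3.3. Since $d\le\omega/2$ on $\{h\le H\}$, we have $f(a)\le F(h,H)$. Also $h(a)\le2\omega+4\beta\le3\omega$, so (7) holds. Theorem 4.1 produces $x$ with
$$h(x)\le H+\eta,\qquad f(x)\le F(h,H).$$
In particular $d(x)\le3\beta\le\varepsilon$. If $x$ is minimal, (4) holds. Otherwise $h\ge H$ on $B(x-\nu(x),1)$, by Lemma 3.1(ii).

Suppose that $\langle\nu(x),y-x\rangle<0$ for some $y\in D$, and put $y'=y-\frac\beta4\nu(x)$. Then
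$$h(y')\le H-\frac\beta2,\qquad\langle\nu(x),y'-x\rangle\le-\frac\beta4,\qquad\|y'-x\|\le3R.$$
For $s=\beta/(18R^2)$, the last two inequalities place $x+s(y'-x)$ in $B(x-\nu(x),1)$. But convexity gives
$$h(x+s(y'-x))<H+\eta-s\beta/2=H,$$
a contradiction. So $x$ is an $\varepsilon$-solution.

Finding $a$ costs $O(12^j\ell R^2/\Delta)$ evaluations. For $\mathrm{Path}_j$ we have $\lambda=O(\ell)$ and $k^{j/2}=16\cdot12^{j/2}\sqrt K$. Both $\ln k$ and $j\ln\ell$ are $O(\sqrt{\ell\ln\ell})$. The total cost is therefore
$$\big(R^2/\Delta+\sqrt K\big)\exp\big(O(\sqrt{\ell\ln\ell})\big).$$
Nonzero normals are used as vectors only inside $\mathrm{Local}$, whose tolerances are all at least $e^{-O(\ell)}$. The assertion about errors thus follows from Lemma 3.2. □

## 5 Lower bounds

We return to a general $\rho$. Let $e_0$ be a unit vector, and let
$$D=\{x:\|x\|\le R,\ \langle e_0,x\rangle\le0\}.$$

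**The proof of Theorem 2.2.**

Let $T$ be the worst-case number of evaluations. We may assume that $T\le N$. We treat the two terms of $N$ separately.

*The term $R/\sqrt{\rho\varepsilon}$.* We use the following classical bound (Refs.[2,10]). There is an absolute $c_0>0$ such that, in dimension sufficiently large in terms of $T$, every deterministic method using $T$ values and gradients has objective error at least $c_0LR^2/(T+2)^2$ on some convex function $\varphi$ with $L$-Lipschitz gradient and a minimizer of norm at most $R$.

Take $L=1/\rho$. For such a function $\varphi$ on $e_0^\perp$, set
$$f(y+ze_0)=\varphi(y)-z.$$
This function is convex, it is $(\rho,\Delta)$-regular by Example 2.1, and $\min_Df=\min\varphi$. One value and gradient of $\varphi$ determine one value and normal of $f$. A successful output has $z\le\varepsilon$, and hence $\varphi(y)\le\min\varphi+\varepsilon$. It follows that
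$$T+2\ge\sqrt{c_0}\,R/\sqrt{\rho\varepsilon}.\tag{18}$$

*The term $R^2/(\rho\Delta)$.* Put $\alpha=4\sqrt{\rho\Delta}$ and $m=\lfloor R^2/\alpha^2\rfloor$. We prove that $T\ge m$, and may assume that $m\ge1$. Define continuous strictly increasing bijections of $\mathbb R$ by
$$a_0(s)=\rho+\Delta(s/m-1),$$
$$a_i(s)=\min\{\alpha(s-i+1),\ \alpha+\Delta(s/m-1)\},\qquad i=1,\dots,m.$$
For orthonormal vectors $e_0,\dots,e_m$ set
$$\Phi(x,s)=\sum_{i=0}^m\big(a_i(s)-\langle e_i,x\rangle\big)_+^2.$$
This is the squared distance from $x$ to the convex set $P_s=\{y:\langle e_i,y\rangle\ge a_i(s)\ \forall i\}$. As a function of $s$, it increases from $0$ to $\infty$, strictly where it is positive. Let $s(x)$ be the unique solution of $\Phi(x,s)=\rho^2$, and put $f(x)=-s(x)$.

The set $\{f\le-s\}$ equals $P_s+B(0,\rho)$, and $\{f<-s\}$ is its interior. So $f$ is continuous, explicitly quasiconvex and $(\rho,\Delta)$-regular, with
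$$\nu(x)=-\frac1\rho\sum_{i=0}^m\big(a_i(s(x))-\langle e_i,x\rangle\big)_+e_i.$$
The point $\alpha(e_1+\dots+e_m)$ belongs to $D$ and has value $-m$. Hence $\min_Df\le-m$.

Let $1\le t\le m$. Suppose that $d(x)\le\Delta$ and $\langle e_i,x\rangle=0$ for all $i\ge t$. Then $\langle e_0,x\rangle\le\Delta$, so
$$\Phi(x,t)\ge(\rho-2\Delta)_+^2+(\alpha-\Delta)^2\ge\rho^2-4\rho\Delta+9\rho\Delta>\rho^2.$$
Thus $s(x)<t$. Moreover $a_i(s)\le0$ whenever $i>t$ and $s\le t$. Consequently $f(x)$ and $\nu(x)$ are determined by $x$ and $e_0,\dots,e_t$.

We now use a resisting oracle, as in Ref.[10]. Suppose that $T<m$. Add dummy evaluations if necessary, and regard the output as the $m$-th point. When the method produces its $t$-th point, choose $e_t$ orthogonal to $e_0,\dots,e_{t-1}$ and to the first $t$ points. This is possible if $n\ge2m+1$. By the preceding paragraph the answer can be given at once, and it agrees with the function finally constructed. The output $x$ then satisfies $f(x)>-m\ge\min_Df$, a contradiction.

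Hence $T\ge m\ge R^2/(16\rho\Delta)-1$. Together with (18), this proves the theorem. □

## 6 Conclusions

For continuous, explicitly quasiconvex functions with level sets of bounded curvature, the normals alone give the exponent of Nesterov's accelerated method. The strictly convex sets which Thach and Kojima introduced to make their path unique also serve as proximal subproblems. They remain usable although adding a quadratic to the objective may destroy quasiconvexity.

The term $R^2/(\rho\Delta)$ is the cost of first finding, in the permitted neighborhood, a point as good as the optimum. It is independent of $\varepsilon$ for a fixed neighborhood, and it rules out acceleration for deterministic methods that stay feasible.

Our bounds count evaluations of normals, and the factor $\exp(C\sqrt{\ell\ln\ell})$ is too large for us to claim practical efficiency. It comes from the recursion that controls the homotopy parameter. We do not know whether it can be replaced by a power of $\ell$.
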